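# A convergence dichotomy for the split nonconvex variational inequality problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study split nonconvex variational inequality problems in separable Hilbert spaces, with Lipschitz operators the first of which is strongly monotone. We determine the uniformly prox-regular sets $C$ over which one Borel method solves every consistent problem. The criterion is a covering property of the graph of the normal cone of $C$. When it holds, a deterministic search, which depends on $C$ and makes finitely many evaluations per step, converges strongly to a solution. When it fails, every Borel method fails on some uniquely solvable problem, even if weak convergence, randomization and countably many nested limits are allowed. For a regular $C^2$ sublevel set, the criterion says that the Hessian is positive semidefinite modulo compact operators on the boundary, and the search can then be made with projection steps. Failure already occurs on the unit sphere with one scalar linear side condition and an affine operator, whose linear part may be any positive definite self-adjoint operator with uncountable spectrum. No convergence rates are claimed.

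**MSC:** Primary 47J20, 65K15; Secondary 49J52, 03E15

**Keywords:** Split nonconvex variational inequality problem; Uniform prox-regularity; Global convergence; Borel methods; Hurewicz dichotomy

## Introduction

The split variational inequality problem is due to Censor, Gibali and Reich [1]. Its data are closed convex subsets $C,Q$ of real Hilbert spaces $H_1,H_2$, mappings $f:H_1\to H_1$ and $g:H_2\to H_2$, and a bounded linear operator $A:H_1\to H_2$. One seeks $x^*\in C$ with $Ax^*\in Q$ such that

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1a}$$

$$\langle g(Ax^*),y-Ax^*\rangle\ge0,\quad\forall y\in Q.\tag{1b}$$

For monotone Lipschitz $f$ and $g$, they give a method that converges weakly whenever a solution exists.

Kazmi [2] extended the problem to uniformly prox-regular sets, following work on single nonconvex variational inequalities such as [3,4]. His convergence theorem assumes that $f$ and $g$ are strongly monotone and Lipschitz, that $A(C)\subseteq Q$, and that a solution exists. It also imposes step-size conditions that tie the radii of prox-regularity to the size of the operators at the solution and at all iterates. Results on finite-dimensional nonconvex feasibility give local convergence under transversality [5,6], or convergence to a stationary point under a Kurdyka–Łojasiewicz property and further assumptions [7].

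These results leave open a basic question: *over which nonconvex sets does the existence of a solution suffice for some method to converge to one?* Theorem 1 answers it for all uniformly prox-regular sets, with $f$ strongly monotone and $f,g$ Lipschitz. Either one strong limit suffices, or no countable tower of limits of Borel maps does. Theorem 2 gives an explicit, globally convergent projection method under a local condition, and Corollary 1 shows that this condition is necessary for regular $C^2$ sublevel sets. Theorem 3 shows that failure occurs with affine data.

Counting limits is the viewpoint of the solvability complexity index [8]. Neumann [9] showed that finding a fixed point of a nonexpansive self-map of the Hilbert ball has exactly the strength of one limit. Our compactness lemma adapts Minty's monotonicity argument [10] and Browder's condition $(S)_+$ [11]. The tree construction for Theorem 1 follows the proof of Hurewicz's theorem [12], and is an instance of the scheme of Carroy, Miller and Soukup [13]. The construction for Theorem 3 is related to rank-one perturbations with uncountable point spectrum [14]. We know of no earlier characterization of the sets that admit a convergent method.

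We first collect the notions needed. All Hilbert spaces are real and separable, and $d_C$ is the distance to $C$.

**Definition 1.** Let $C$ be nonempty and closed. The *proximal normal cone* $N_C(x)$ at $x\in C$ consists of the vectors $\xi$ such that $x$ is a nearest point of $C$ to $x+t\xi$ for some $t>0$. For $0<r<\infty$, the set $C$ is *uniformly $r$-prox-regular* if

$$\langle\xi,x'-x\rangle\le\frac{\|\xi\|}{2r}\|x'-x\|^2\qquad(x,x'\in C,\ \xi\in N_C(x)).\tag{2}$$

**Proposition 1** ([15]; see also [2]). *Let $C$ be uniformly $r$-prox-regular.*

1. *Inequality (2) characterizes $N_C(x)$. Hence $G_C:=\{(x,\xi):x\in C,\ \xi\in N_C(x)\}$ is closed.*
2. *If $(x,\xi)\in G_C$ and $\|\xi\|<r$, then $P_C(x+\xi)=x$.*
3. *The projection $P_C$ is defined, single-valued and $2$-Lipschitz on $\{d_C<r/2\}$.*

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under initial segments. With the product topology, the trees form a compact metrizable space $\mathrm{Tr}$. We write $[T]\subseteq\mathbb N^{\mathbb N}$ for the set of infinite branches of $T$. The next lemma is known and is attributed to Becker; see [12, Section 35].

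**Lemma 1.** *No Borel subset of $\mathrm{Tr}$ contains every tree with exactly one branch and omits every tree without branches.*

*Proof.* Suppose $\mathcal S$ is such a set, and let $E\subseteq2^{\mathbb N}$ be Borel. Then $E$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ [12, 13.7]. So there is a closed $F\subseteq2^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose section $F_a$ is a singleton for $a\in E$ and is empty otherwise.

Let $T_a$ consist of the empty sequence and those $t$ for which some $(a',b)\in F$ has $b$ extending $t$ and $a'$ agreeing with $a$ in the first $|t|$ places. The map $a\mapsto T_a$ is continuous, and $[T_a]=F_a$ because $F$ is closed. Thus every Borel set $E$ is a continuous preimage of $\mathcal S$. This is impossible, since the Borel hierarchy of $2^{\mathbb N}$ does not stop at a countable level [12, 22.4]. □

## Split nonconvex variational inequality problem

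Let $C\subseteq H_1$ and $Q\subseteq H_2$ be uniformly $r$- and $s$-prox-regular, respectively. By Proposition 1, the problem of [2] (SNVIP) is to find $x^*\in C$ with $Ax^*\in Q$ and

$$-f(x^*)\in N_C(x^*),\tag{3a}$$

$$-g(Ax^*)\in N_Q(Ax^*).\tag{3b}$$

For convex sets this is (1a,b).

A *problem over $C$* is any such problem in which $g$ is Lipschitz and, for some $\alpha,\beta>0$ and all $x,x'\in H_1$,

$$\langle f(x)-f(x'),x-x'\rangle\ge\alpha\|x-x'\|^2,\qquad\|f(x)-f(x')\|\le\beta\|x-x'\|.$$

Its solution set $\Gamma$ is closed, and the problem is *consistent* if $\Gamma\ne\emptyset$. The solution set of (3a) alone is $\operatorname{Sol}(f,C)$. Put

$$\operatorname{res}(x):=d_Q(Ax)+\big|\,\|w(x)\|-d_Q(Ax-w(x))\big|,\qquad w(x):=\frac{s\,g(Ax)}{1+\|g(Ax)\|}.$$

This function is nonnegative and Lipschitz. By Proposition 1, it vanishes exactly when $Ax\in Q$ and (3b) holds at $x$.

**Definition 2.** A *method* assigns a sequence $\{x_n\}\subseteq H_1$ to each problem and each random seed $\omega$, drawn from a standard Borel probability space. A *continuous family* of problems has fixed spaces and sets, and data $f_\theta(x)$, $g_\theta(y)$, $A_\theta x$ that are jointly continuous in the argument and in a parameter $\theta$ from a compact metric space. A method is *Borel* if, on every continuous family, each $x_n$ is a Borel function of $(\theta,\omega)$.

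This includes every scheme that forms its iterates by Borel rules from random numbers and values of $f,g,A,A^*,P_C,P_Q$. A countably nested limit of Borel maps, set equal to $0$ where it does not exist, is also Borel. It can be regarded as a method with a constant sequence.

**Definition 3.** A *tree family* is a continuous family indexed by $\mathrm{Tr}$ whose solution sets are $\Gamma_T=\{x_b:b\in[T]\}$, for an injective map $b\mapsto x_b$ on $\mathbb N^{\mathbb N}$.

**Lemma 2.** *Given a tree family and a Borel method, some member of the family has exactly one solution, and the method almost surely fails to converge weakly to it. Moreover, $\{T:\Gamma_T\ne\emptyset\}$ is not Borel.*

*Proof.* Weak convergence means boundedness together with convergence of all coordinates. So it holds on a Borel set of pairs $(T,\omega)$, with a Borel limit. The set $\{(T,x):x\in\Gamma_T\}$ is closed. By Fubini's theorem, the trees for which the method converges weakly to a solution with positive probability form a Borel set. That set omits all trees without branches. Both assertions now follow from Lemma 1. □

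We turn to the criterion. For $z=(x,\xi)\in H_1\times H_1$, write $[z]:=\langle x,\xi\rangle$ and $\|z\|^2:=\|x\|^2+\|\xi\|^2$.

**Definition 4.** Let $\eta>0$. A bounded sequence $\{z_n\}$ is *$\eta$-concave* if $\inf_{n\ne m}\|z_n-z_m\|>0$ and

$$[z_n-z_m]\le-\eta\|z_n-z_m\|^2\quad\text{for all }n,m.$$

A set is *$\eta$-free* if it is closed and bounded and contains no such sequence. We call $C$ *piecewise essentially convex* if, for every $\eta>0$, the graph $G_C$ is a countable union of $\eta$-free sets.

**Definition 5.** The set $C$ is *essentially convex at* $\bar x\in C$ if, for every $\eta>0$, there are a neighborhood $U$ of $\bar x$ and a compact linear operator $K$ such that

$$\langle\xi,x'-x\rangle\le\|\xi\|\big(\eta\|x'-x\|^2+\|K(x'-x)\|^2\big)\tag{4}$$

for all $x,x'\in C\cap U$ and $\xi\in N_C(x)$.

Convex sets, and uniformly prox-regular sets in finite dimensions, are essentially convex everywhere.

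**Lemma 3.** *If $C$ is essentially convex at all but countably many of its points, then it is piecewise essentially convex.*

*Proof.* Fix $\eta>0$ and an integer $M\ge1$. At a point of essential convexity, apply (4) with $\eta/(4M)$, taking $U$ to be a closed ball. On $\{(x,\xi)\in G_C:x\in U,\ \|\xi\|\le M\}$ we obtain

$$[z-z']\ge-\tfrac\eta2\|x-x'\|^2-2M\|K(x-x')\|^2.$$

By compactness of $K$, this set is $\eta$-free. At an exceptional point $\bar x$, use $U=\{\bar x\}$, for which $[z-z']=0$. By separability, countably many of these sets, over all $M$, cover $G_C$. □

**Example 1.** Piecewise essential convexity is strictly weaker than essential convexity everywhere. Let $\delta_j\in\{2^{-m}:m\ge1\}$ take each value infinitely often. On $\ell^2$, put $a_j=\delta_je_j$ and

$$\varphi_j(x)=\delta_j^2-\delta_j(x_j-\delta_j)-9(x_j-\delta_j)^2,\qquad\varphi(x)=\max\{\|x\|^2,\ \sup\nolimits_j\varphi_j(x)\}.$$

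Since $\varphi+9\|\cdot\|^2$ is convex and continuous, $C=\operatorname{epi}\varphi$ is uniformly prox-regular.

The inequality $\varphi_j(x)\ge\|x\|^2$ forces $\|x-a_j\|\le\delta_j/2$, so only finitely many $\varphi_j$ are active near any $x\ne0$. There $\varphi$ becomes convex after adding a finite-rank quadratic form, and (4) holds. Thus Lemma 3 applies. However, the points $((a_j,\delta_j^2),(-a_j,-1))\in G_C$ with $\delta_j=2^{-m}$ form a $\frac12$-concave sequence for each $m$. By the proof of Lemma 3, $C$ is not essentially convex at the origin.

We now give two methods. Fix a dense sequence $\{y_l\}$ in $H_1$.

**Algorithm 1.** Let $C$ be piecewise essentially convex. Fix a list of pairs $(E_i,k_i)$, $i\ge1$, such that $E_i\subseteq G_C$ is $(1/k_i)$-free and, for each integer $k\ge1$, the sets with $k_i=k$ cover $G_C$. Put $\hat z_l=(y_l,-f(y_l))$. For a tuple $\tau=(i,j_1,\dots,j_m)$, $m\ge0$, let $D_n(\tau)$ be the set of $z=(x,\xi)\in E_i$ satisfying

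$$[z-\hat z_l]+\tfrac2{k_i}\|z-\hat z_l\|^2<\tfrac1n\qquad(1\le l\le n),\tag{5a}$$

$$\operatorname{res}(y_l)<k_i\|x-y_l\|+\tfrac1n\qquad(1\le l\le n),\tag{5b}$$

$$\|x-y_{j_p}\|<2^{-p}+\tfrac1n\qquad(1\le p\le m).\tag{5c}$$

At step $n$, take the lexicographically least $\tau=(i,j_1,\dots,j_n)$ with $D_n(\tau)\ne\emptyset$, and set $x_n=y_{j_n}$. If there is no such tuple, set $x_n=0$.

Each $D_n(\tau)$ is relatively open in $E_i$, so its nonemptiness is decided on a fixed countable dense subset of $E_i$. Hence $x_n$ is a Borel function of the values $f(y_l)$ and $\operatorname{res}(y_l)$, $l\le n$.

The second method needs no decomposition of $G_C$. It combines the projection step of [2] with finite-dimensional corrections and backtracking.

**Algorithm 2.** For $k\ge2$, let $\Pi_k$ be the projection onto the span of the first $k$ vectors of a fixed orthonormal basis of $H_1$, with $\Pi_k=I$ if $\dim H_1\le k$. Let $F_k$ be an ordered finite $(1/k)$-net in the unit ball of $\Pi_kH_1$. Put

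$$\theta_k=1-k^{-2},\qquad S_kx=P_C(x-f(x)/k).$$

Call a node $(k,n,x)$ *admissible* if

$$d_C(x-f(x)/k)<r/2\quad\text{and}\quad\|x-S_kx\|+\operatorname{res}(x)\le k\theta_k^n.\tag{6}$$

An admissible node has the children $(k,\,n+1,\,S_kx+\theta_k^{n+1}u)$, $u\in F_k$. Other nodes have none. List the roots $(k,n,y_l)$, for all integers $k\ge2$ and $n,l\ge1$, in a sequence. Search their trees one after another, depth first. The iterates are the points $x$ of the nodes, in the order in which they are tested.

## Results

The main result is the following dichotomy.

**Theorem 1.** *Let $C$ be a uniformly prox-regular subset of a separable Hilbert space $H_1$. The following are equivalent.*

1. *$C$ is piecewise essentially convex.*
2. *Some deterministic Borel method, making finitely many evaluations of $f,g,A,d_Q$ per step, converges strongly to a solution of every consistent problem over $C$.*
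3. *Some Borel method converges weakly to the solution, with positive probability, on every uniquely solvable problem over $C$ in which $g$ is strongly monotone and $A(C)\subseteq Q$.*
4. *$\operatorname{Sol}(f,C)$ is a countable union of compact sets for every strongly monotone Lipschitz $f$.*

*If these hold, Algorithm 1 is a method as in 2. If they fail, then for every $\varepsilon>0$ there is a tree family over $C$ with $Q=C\times\mathbb R$, $Ax=(x,0)$, a fixed $f$ and strongly monotone $g_T$, all of whose solutions lie in one ball of radius $\varepsilon$.*

*Proof.* Clearly 2 implies 3. Steps 1 and 2 show that 1 implies 2 and 4. Steps 3 and 4 show that 3 and 4 fail when 1 fails.

*Step 1: a compactness lemma.* Assume 1. The sets $D_n(\tau)$ decrease with $n$. Their intersection $D_\infty(\tau)$ is described by (5a–c) for all $l$, with $\le$ in place of $<$ and $0$ in place of $1/n$. If $(x,\xi)\in D_\infty(\tau)$, letting $y_l\to x$ gives $\xi=-f(x)$ and $\operatorname{res}(x)=0$. Hence $x\in\Gamma$. We claim that

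$$D_n(\tau)\ne\emptyset\text{ for all }n\quad\Longrightarrow\quad D_\infty(\tau)\ne\emptyset.\tag{7}$$

Write $k=k_i$ and $q(z)=[z]+\frac2k\|z\|^2$, a continuous quadratic form. Choose $z_n\in D_n(\tau)$. Along a subsequence, $z_n\rightharpoonup\bar z=(\bar x,\bar\xi)$ and $\|z_n-\bar z\|\to\delta$.

The point $\hat z=(\bar x,-f(\bar x))$ lies in the closure of $\{\hat z_l\}$, and $q$ is uniformly continuous on bounded sets. So (5a) gives $\limsup q(z_n-\hat z)\le0$. Also

$$q(z_n-\hat z)=q(z_n-\bar z)+\tfrac2k\|\bar\xi+f(\bar x)\|^2+o(1).$$

Therefore $\limsup q(z_n-\bar z)\le0$.

Suppose $\delta>0$. Since $z_m-\bar z\rightharpoonup0$, we can pass to a further subsequence along which all cross terms between $z_n-\bar z$ and $z_m-\bar z$, in both $q$ and $\|\cdot\|^2$, are as small as we wish. Then, for $n\ne m$,

$$\|z_n-z_m\|^2\ge\delta^2,\qquad q(z_n-z_m)\le\delta^2/k.$$

It follows that $[z_n-z_m]\le-\frac1k\|z_n-z_m\|^2$. This is a $(1/k)$-concave sequence in $E_i$, a contradiction. So $\delta=0$, and passing to the limit in (5a–c) gives $\bar z\in D_\infty(\tau)$. This proves (7).

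*Step 2: convergence.* Any two points $z=(x,-f(x))$ and $z'=(x',-f(x'))$ satisfy

$$[z-z']\le-\frac{\alpha}{1+\beta^2}\|z-z'\|^2.\tag{8}$$

Fix an integer $k\ge\max\{2(1+\beta^2)/\alpha,\ \operatorname{Lip}(\operatorname{res})\}$. If $k_i=k$, then by (8) the intersection of $E_i$ with the graph of $-f$ contains no uniformly separated sequence. Being closed, it is compact. This proves 4.

Now let $x^*\in\Gamma$, and choose $i$ with $k_i=k$ and $(x^*,-f(x^*))\in E_i$. By the choice of $k$, this point lies in $D_\infty(i)$. By density of $\{y_l\}$, every point of $D_\infty(\tau)$ lies in $D_\infty(\tau,j)$ for some $j$. We may therefore choose $i^*,j_1^*,j_2^*,\dots$ successively, each as small as possible subject to

$$D_\infty(i^*,j_1^*,\dots,j_m^*)\ne\emptyset.$$

In particular, $y_{j_m^*}$ is within $2^{-m}$ of $\Gamma$.

Fix $m$. Consider the tuples $(i)$ with $i<i^*$, and the tuples $(i^*,j_1^*,\dots,j_{p-1}^*,j)$ with $p\le m$ and $j<j_p^*$. There are finitely many, and each has $D_\infty=\emptyset$. By (7), all have $D_n=\emptyset$ for large $n$. For such $n\ge m$, the tuple chosen by Algorithm 1 begins with $(i^*,j_1^*,\dots,j_m^*)$, and (5c) gives

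$$\|x_n-y_{j_m^*}\|<2^{-m}+2^{-n}+2/n.$$

Thus $\{x_n\}$ is Cauchy and its limit lies in $\Gamma$. This proves 2.

*Step 3: a large solution set.* Assume that $G_C$ is not a countable union of $\eta$-free sets. Then $\eta\le\frac12$, since $|[z]|\le\frac12\|z\|^2$. Call a set *small* if countably many $\eta$-free sets cover it. Let $G^*$ consist of the points of $G_C$ that have no small relative neighborhood. It is closed, and $G_C\setminus G^*$ is small by separability. Hence $G^*\ne\emptyset$, and every closed ball centered in $G^*$ meets $G^*$ in a set that is not $\eta$-free.

For finite sequences $t$ we construct closed balls $\mathcal B_t$, with centers $z_t\in G^*$ and radii $\rho_t$. Start with any center and $\rho_\emptyset=\varepsilon$. Given $\mathcal B_t$, choose an $\eta$-concave sequence $\{z_{t^\frown n}\}_n$ in $G^*$ within distance $\rho_t/2$ of $z_t$. Let $\delta_t>0$ be the infimum of its mutual distances, and set $\rho_{t^\frown n}=\eta\delta_t/16$. The new balls lie in $\mathcal B_t$ and have at most half its radius.

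For $n\ne m$, let $u=z_{t^\frown n}-z_{t^\frown m}$, and let $u'$ be the corresponding difference of arbitrary points of these two balls. Then $\|u'-u\|\le\eta\|u\|/8$, so

$$|[u']-[u]|\le\tfrac12\|u'-u\|\,\|u'+u\|\le\tfrac\eta4\|u\|^2.$$

Consequently

$$\|u'\|\ge\delta_t/2,\qquad[u']\le-\tfrac{3\eta}4\|u\|^2\le-\tfrac\eta2\|u'\|^2.\tag{9}$$

For $b\in\mathbb N^{\mathbb N}$, let $z_b=(x_b,\xi_b)\in G_C$ be the common point of the balls along $b$. By (9), for all $b,c$,

$$\|z_b-z_c\|\le\tfrac2\eta\|x_b-x_c\|,\qquad\|x_b-x_c+\eta(\xi_b-\xi_c)\|^2\le(1-\eta^2)\|x_b-x_c\|^2.\tag{10}$$

So $b\mapsto x_b$ is injective, and $x_b\mapsto x_b+\eta\xi_b$ is a strict contraction. By the Kirszbraun–Valentine theorem, it extends to a map $\Phi:H_1\to H_1$ with the same Lipschitz constant. Then $f=(I-\Phi)/\eta$ is strongly monotone and Lipschitz, and $f(x_b)=-\xi_b$. Thus

$$X:=\{x_b:b\in\mathbb N^{\mathbb N}\}\subseteq\operatorname{Sol}(f,C).$$

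Put $X_t=\{x_b:b\text{ extends }t\}$. Its diameter is at most $2^{1-|t|}\varepsilon$. By (9) and (10), the sets $X_{t^\frown n}$, $n\in\mathbb N$, have mutual distances at least $\eta\delta_t/4$. Hence, if $\{x_{b_n}\}$ is Cauchy, each coordinate of $b_n$ is eventually constant. It follows that $X$ is closed and that $b\mapsto x_b$ is a homeomorphism onto $X$. Since $\mathbb N^{\mathbb N}$ is not a countable union of compact sets, 4 fails.

*Step 4: the tree family.* List the nonempty finite sequences as $t_1,t_2,\dots$, and put

$$\varphi_T(x)=d_X(x)+\sum_{j:\,t_j\notin T}2^{-j}d_{X\setminus X_{t_j}}(x).$$

This function is $2$-Lipschitz in $x$ and jointly continuous in $(T,x)$. The sets $X\setminus X_{t_j}$ are closed, so its zeros are exactly the points $x_b$ with $b\in[T]$.

Let $\alpha$ be a strong monotonicity constant of $f$. On $H_2=H_1\oplus\mathbb R$, take

$$Q=C\times\mathbb R,\qquad Ax=(x,0),\qquad g_T(y,u)=\big(f(y),\ \alpha u+\tfrac\alpha2\varphi_T(y)\big).$$

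The mapping $g_T$ is Lipschitz. It is $(\alpha/2)$-strongly monotone, since

$$\alpha\|\Delta y\|^2+\alpha|\Delta u|^2-\alpha\|\Delta y\||\Delta u|\ge\tfrac\alpha2(\|\Delta y\|^2+|\Delta u|^2).$$

The set $Q$ is uniformly $r$-prox-regular, $A(C)\subseteq Q$, and $N_Q(x,0)=N_C(x)\times\{0\}$. Therefore

$$\Gamma_T=\{x\in\operatorname{Sol}(f,C):\varphi_T(x)=0\}=\{x_b:b\in[T]\}.$$

This is the required tree family. By Lemma 2, statement 3 fails. □

Next, we show that essential convexity at a single solution is enough for Algorithm 2.

**Theorem 2.** *Suppose a problem over $C$ has a solution $x^*$ at which $C$ is essentially convex. Then Algorithm 2 converges strongly to a point of $\Gamma$.*

*Proof.* We first find an infinite path of admissible nodes. Put $\xi^*=-f(x^*)$ and $M=2\|\xi^*\|+1$. Take $U$ and $K$ from (4), with $\eta=\alpha/(4M)$. Let $k$ be large, and write $\theta=\theta_k$. By Proposition 1, $S_k$ is defined and continuous near $x^*$ and fixes $x^*$. Set

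$$x^+=S_kx,\quad e=x-x^*,\quad e^+=x^+-x^*,\quad d=x-x^+,\quad\xi^+=kd-f(x).$$

Then $\xi^+\in N_C(x^+)$. For $x$ in a neighborhood $U_k$ of $x^*$, we have $d_C(x-f(x)/k)<r/2$, $x^+\in U$ and $\|\xi^+\|+\|\xi^*\|\le M$. Applying (4) at both $x^+$ and $x^*$ gives

$$\langle\xi^+-\xi^*,e^+\rangle\ge-\tfrac\alpha4\|e^+\|^2-M\|Ke^+\|^2.$$

Also $\langle f(x)-f(x^*),e^+\rangle\ge\alpha\|e^+\|^2-\beta\|d\|\|e^+\|$. Adding these inequalities and expanding $\|e\|^2=\|e^++d\|^2$, we get

$$\|e\|^2\ge\Big(1+\frac{3\alpha}{2k}\Big)\|e^+\|^2+\|d\|^2-\frac{2\beta}k\|d\|\|e^+\|-\frac{4M}k\big(\|Ke\|^2+\|K\|^2\|d\|^2\big).$$

If $k\ge8M\|K\|^2$ and $k\ge4\beta^2/\alpha$, Young's inequality yields

$$(1+\alpha/k)\|e^+\|^2\le\|e\|^2+\frac{4M}k\|Ke\|^2.\tag{11}$$

Suppose that $x\in U_k$ and

$$\|e\|\le\theta^n,\qquad\|\Pi_ke\|\le\theta^n/k.\tag{12}$$

Then $\|Ke\|\le(\|K\|/k+\|K(I-\Pi_k)\|)\theta^n$. Since $K$ is compact, $4M\|Ke\|^2\le\frac\alpha2\theta^{2n}$ for large $k$. For large $k$, independently of $n$, (11) now gives

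$$\|e^+\|^2\le\frac{1+\alpha/(2k)}{1+\alpha/k}\theta^{2n}\le(1-3k^{-2})\theta^{2n}.$$

In particular, $\|e^+\|\le\theta^{n+1}$. If also $k\ge2+\operatorname{Lip}(\operatorname{res})$, the node $(k,n,x)$ is admissible.

Choose $u\in F_k$ with $\|\Pi_ke^++\theta^{n+1}u\|\le\theta^{n+1}/k$. Then

$$\|e^++\theta^{n+1}u\|^2\le\|e^+\|^2+k^{-2}\theta^{2n}\le\theta^{2n+2},$$

so this child satisfies (12) with $n+1$ in place of $n$. Fix such a $k$, and then $n$ so large that $U_k$ contains the closed ball of radius $\theta^n$ about $x^*$. Any root $(k,n,y_l)$ with $\|y_l-x^*\|\le\theta^n/k$ starts an infinite admissible path.

The search therefore reaches a first root whose tree is infinite. Let $k$ now denote the parameter of that root. The tree is finitely branching. Passing repeatedly to the first child with an infinite subtree defines an infinite admissible path. For each node on this path, the search eventually stays among its descendants.

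By (6), a child of $(k,n,x)$ is within $(k+1)\theta_k^n$ of $x$. These bounds are summable, so the iterates converge to the limit $\bar x$ of the path. Along the path, $x-S_kx\to0$, $\operatorname{res}(x)\to0$, and

$$\big(S_kx,\ k(x-S_kx)-f(x)\big)\in G_C.$$

Since $G_C$ is closed, $\bar x\in\Gamma$. □

For smooth sets, the dichotomy is decided by curvature.

**Corollary 1.** *Let $C=\{h\le0\}$ be uniformly prox-regular, where $h$ is twice continuously Fréchet differentiable and $\nabla h\ne0$ on $\{h=0\}$.*

1. *If the essential spectrum of $\nabla^2h(x)$ lies in $[0,\infty)$ whenever $h(x)=0$, then Algorithm 2 converges strongly to a solution of every consistent problem over $C$.*
2. *Otherwise, all four statements of Theorem 1 fail.*

*Proof.* The normal cone is $\mathbb R_+\nabla h(x)$ where $h(x)=0$, and is $\{0\}$ where $h(x)<0$.

In case 1, let $h(\bar x)=0$ and $\eta>0$. By the spectral theorem and continuity, there is a finite-rank $K$ with

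$$\langle\nabla^2h(y)w,w\rangle\ge-\eta\|w\|^2-\|Kw\|^2$$

for all $w$ and all $y$ in a ball about $\bar x$. For $x,x'$ in that ball with $h(x)=0\ge h(x')$, Taylor's formula gives

$$2\langle\nabla h(x),x'-x\rangle\le\eta\|x'-x\|^2+\|K(x'-x)\|^2.$$

As $\|\nabla h\|$ is bounded away from zero near $\bar x$, the set $C$ is essentially convex there. Theorem 2 applies.

In case 2, there are a boundary point $\bar x$, a number $c>0$ and an infinite-dimensional closed subspace $W\perp\nabla h(\bar x)$ on which $\langle\nabla^2h(\bar x)w,w\rangle\le-2c\|w\|^2$. The implicit function theorem gives a $C^1$ map $\gamma$ from a neighborhood of $0$ in $W$ into $\{h=0\}$, with $\gamma(0)=\bar x$ and $\gamma'(0)w=w$.

The $C^1$ map $\zeta=(\gamma,\nabla h\circ\gamma)$ takes values in $G_C$, and $\zeta'(0)w=(w,\nabla^2h(\bar x)w)$. On a small closed ball $D\subseteq W$ about $0$ it is therefore bi-Lipschitz, and for some $\eta>0$,

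$$[\zeta(w)-\zeta(w')]\le-c\|w-w'\|^2\le-\eta\|\zeta(w)-\zeta(w')\|^2.$$

So the preimage in $D$ of each $\eta$-free set is compact. By Baire's theorem, countably many compact sets cannot cover $D$. Thus $C$ is not piecewise essentially convex. □

The mappings constructed for Theorem 1 are nonlinear. Our last theorem removes this feature on the unit sphere, which is uniformly $1$-prox-regular. Only the linking functional varies in the family.

**Theorem 3.** *Let $C$ be the unit sphere of $H_1$, let $B$ be a bounded positive definite self-adjoint operator with uncountable spectrum, and let $\varepsilon>0$. There are $p\in H_1$ and linear functionals $A_T$, norm-continuous in $T$, such that*

$$f(x)=Bx-p,\qquad H_2=Q=\mathbb R,\qquad g(y)=y-1,\qquad A=A_T$$

*define a tree family whose solutions all lie in one ball of radius $\varepsilon$. In particular, the conclusions of Lemma 2 hold for these problems.*

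Here positive definite means $B\ge\alpha I$ for some $\alpha>0$. An example is multiplication by $t$ on $L^2[1,1+\varepsilon]$.

*Proof.* It suffices to obtain radius $4\varepsilon$ for $0<\varepsilon<\frac12$. Inclusion (3a) says that

$$\|x\|=1,\qquad(B-\lambda)x=p\quad\text{for some }\lambda\in\mathbb R,\tag{13}$$

and (3b) says that $A_Tx=1$.

List all finite sequences as $t_0=\emptyset,t_1,\dots$, each after its proper initial segments. Let $j^-$ be the index of the parent of $t_j$, and let $|j|\le j$ be the length of $t_j$. Write $i\prec j$ if $t_i$ is a proper initial segment of $t_j$. Put

$$\ell_n=1-\varepsilon^24^{-n},\qquad\delta_j=\varepsilon^2100^{-j}.$$

If the spectral support of $u$ omits $\lambda$, define $R_\lambda u=(B-\lambda)^{-1}u$ by the functional calculus. Let $\Lambda$ be a nonempty perfect subset of the spectrum. There are only countably many eigenvalues, so non-eigenvalues in $\Lambda$ accumulate at every point of $\Lambda$.

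*Step 1: the vector $p$.* We choose inductively:

- distinct non-eigenvalues $\lambda_j\in\Lambda$;
- disjoint compact intervals $J_j$ containing none of the $\lambda_i$;
- unit vectors $e_j$ with spectral support in $J_j$, and numbers $w_j\in(0,1)$.

With $u_j=w_j(B-\lambda_j)e_j$ and $p_j=u_0+\dots+u_j$, we require

$$|\lambda_j-\lambda_{j^-}|\le\delta_j,\quad\|(R_{\lambda_j}-R_{\lambda_{j^-}})p_{j-1}\|\le\delta_j\qquad(j\ge1),\tag{14a}$$

$$J_j\subseteq[\lambda_j-\delta_j,\lambda_j+\delta_j],\quad\|R_{\lambda_i}u_j\|\le\delta_j\qquad(i<j),\tag{14b}$$

$$\|R_{\lambda_j}p_j\|^2=\ell_{|j|},\quad w_j\operatorname{dist}(\lambda_j,J_j)>|J_j|\qquad(j\ge0).\tag{14c}$$

Start with any non-eigenvalue $\lambda_0\in\Lambda$ and $w_0=\sqrt{\ell_0}\ge\varepsilon$. For $j\ge1$, choose $\lambda_j$ close enough to $\lambda_{j^-}$ to satisfy (14a) and avoid the earlier intervals. Vectors with disjoint spectral supports are orthogonal, and $R_{\lambda_j}u_j=w_je_j$. So the first condition in (14c) reads $w_j^2=\ell_{|j|}-\|R_{\lambda_j}p_{j-1}\|^2$. By the earlier choices,

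$$0\le\|R_{\lambda_{j^-}}p_{j-1}\|^2-\ell_{|j|-1}\le\sum_{k\ge|j|}\delta_k^2\le\delta_{|j|}.$$

With (14a), this shows that the required value of $w_j^2$ is within $4\delta_{|j|}$ of $3\varepsilon^24^{-|j|}$. Hence $w_j$ exists, and

$$\varepsilon2^{-|j|}\le w_j\le2\varepsilon2^{-|j|}\qquad(j\ge1).\tag{15}$$

To finish stage $j\ge0$, take a point of $\Lambda\setminus\{\lambda_j\}$ very close to $\lambda_j$, and a much shorter interval $J_j$ centered there. Its spectral subspace is nonzero, so $e_j$ can be chosen. Since $\|u_j\|\le\max_{t\in J_j}|t-\lambda_j|$, all the remaining requirements can be met.

Put $p=\sum_ju_j$ and $a_j=\sum_kR_{\lambda_j}u_k$. By (14b,c), these series converge and

$$(B-\lambda_j)a_j=p,\qquad\ell_{|j|}\le\|a_j\|^2<1.$$

*Step 2: one solution for each branch.* Put $d_0=a_0$ and $d_j=a_j-a_{j^-}$. By (14a,b), $\|d_0-w_0e_0\|\le2\delta_1$ and $\|d_j-w_je_j\|\le3\delta_j$ for $j\ge1$. By (15),

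$$\sum_j\|d_j/w_j-e_j\|<\tfrac12.$$

Thus $\{d_j/w_j\}$ is a Riesz basis of its closed span $V$. Let $c_j(x)$ be the coefficient of $d_j$ in the orthogonal projection of $x$ onto $V$. Then $\|c_j\|\le2/w_j\le2^{j+1}/\varepsilon$.

Along any $b\in\mathbb N^{\mathbb N}$, the pairs $(a_j,\lambda_j)$ converge to a pair $(x_b,\lambda_b)$ that solves (13). Since $\|d_j\|\le2w_j$, we have $\|x_b-a_0\|\le4\varepsilon$. Moreover, $c_j(x_b)=1$ if $t_j$ is an initial segment of $b$, and $c_j(x_b)=0$ otherwise. In particular, the $x_b$ are distinct.

The closure $Z$ of $\{\lambda_j\}$ consists of the $\lambda_j$ and the $\lambda_b$. Indeed, every sequence of nodes has a subsequence that is constant, or passes through distinct children of one node, or shares longer and longer initial segments with one branch. In each case (14a) identifies the limit of the corresponding numbers $\lambda_j$.

*Step 3: solutions in $L:=\{x\in V:c_0(x)=1\}$.* We show that $x\in L$ and $(B-\lambda)x=p$ imply $\lambda\in Z$. We have

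$$Bd_0=\lambda_0d_0+p,\qquad Bd_j=\lambda_jd_j+(\lambda_j-\lambda_{j^-})\sum_{i\prec j}d_i\quad(j\ge1).$$

Write $c_j=c_j(x)$. Comparing coefficients in $Bx-p=\lambda x$ gives

$$(\lambda-\lambda_i)c_i=\sum_{j\succ i}(\lambda_j-\lambda_{j^-})c_j.\tag{16}$$

Suppose $\Delta:=\operatorname{dist}(\lambda,Z)>0$. The number $m_n=\sup_{j\ge n}2^{-j}|c_j|$ is finite, and (16) gives

$$m_n\le m_n\,\Delta^{-1}\sum_{j>n}2^j\delta_j.$$

So $m_n=0$ for large $n$. Backward induction in (16) then gives $c_0=0$, a contradiction.

*Step 4: the remaining solutions.* Let $H_0$ be the spectral subspace of $J=\bigcup_jJ_j$, with orthogonal projection $P_0$. It contains $p$ and $V$. Let $(x,\lambda)$ solve (13), with $x$ different from every $x_b$.

If $\lambda\in J_j$, projecting (13) onto the spectral subspace of $J_j$ gives $\|u_j\|\le|J_j|$, contrary to (14c). Hence $\lambda\notin J$, and $B-\lambda$ is injective on $H_0$. Thus $P_0x$ is the only solution of $(B-\lambda)y=p$ in $H_0$.

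If $\lambda=\lambda_b$, then $P_0x=x_b$ has norm one, so $x=x_b$, which we excluded. If $\lambda=\lambda_j$, then $x=a_j$ because $\lambda_j$ is not an eigenvalue, contradicting $\|a_j\|<1$. Therefore $\lambda$ lies in $O=\mathbb R\setminus(Z\cup J)$, which is open by (14b).

Now either $\lambda$ is an eigenvalue, or $\|R_\lambda p\|^2=1$. The function $\lambda\mapsto\|R_\lambda p\|^2$ is strictly convex on each component of $O$, so only countably many $\lambda$ occur. Hence the set $Y$ of the vectors $P_0x$ arising from these solutions is countable. By Step 3, $Y\cap L=\emptyset$.

*Step 5: the functionals.* There is $v\in H_0\cap V^\perp$ such that

$$\psi(y):=c_0(y)+\langle v,y\rangle-1\ne0\quad\text{for all }y\in Y.$$

For $y\in Y\cap V$ this is automatic. Each other $y$ excludes one affine hyperplane of vectors $v$, so Baire's theorem applies.

For $y\in Y$, the terms $10^{-j}c_j(y)$ are $O(5^{-j})$. Their subsums therefore form a Lebesgue null set. So we can choose $\gamma>0$ such that, for every $y\in Y$, the number $-\psi(y)/\gamma$ is not one of these subsums. Define

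$$A_Tx=c_0(x)+\langle v,x\rangle+\gamma\sum_{j:\,t_j\notin T}10^{-j}c_j(x).$$

This functional is norm-continuous in $T$ and depends only on $P_0x$. By construction, $A_Tx\ne1$ for all the solutions considered in Step 4. By Step 2, $A_Tx_b=1$ exactly when $b\in[T]$. Hence $\Gamma_T=\{x_b:b\in[T]\}$. □

**Remark 1.**

1. The consistent members of the families in Theorems 1 and 3 satisfy every hypothesis of [2, Theorem 1] other than its step-size conditions. Thus no Borel modification of the algorithm can converge under the remaining hypotheses alone.
2. An extension to split variational inclusions [16] is proposed in [2]. Steps 1–3 of the proof of Theorem 1, and the construction of $\varphi_T$, use only that $G_C$ is closed. Hence, for any set-valued $M$ with closed graph, the covering condition of Definition 4 on that graph decides whether one Borel method solves all consistent systems $0\in f(x)+M(x)$, $\operatorname{res}(x)=0$. Here $f$ ranges over the strongly monotone Lipschitz mappings, and $\operatorname{res}$ over the nonnegative Lipschitz functions.
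3. Both algorithms are exhaustive searches, and we do not claim that the tests in Algorithm 1 are computable for every $C$. We leave open which sets $C$ admit a convergent method when $Q$ is required to be convex and $g$ monotone. Theorem 3 shows that the infinite-dimensional sphere is not one of them.
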